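# A Leave-One-Out Proof of the Robustness Guarantee for Barrier-Trained Neural ODEs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Neural ordinary differential equations (NODEs) trained with barrier functions admit a wait-and-judge guarantee of robustness on unseen data, due to Yang, Jia, Zhang, and Jin. Its proof, like the classical proof of the compression bound, goes through every subset of the data that might determine the trained model. In this work, we prove the guarantee by deleting a single data point. This gives a scalar recursion in the sample size, which telescopes to the required bound. The proof adds no assumption and yields a slightly stronger conclusion.**

## I. INTRODUCTION

A barrier function can certify the robustness of a NODE at a given input. Yang et al. [13] train such a certificate together with the model. Their main result [13, Theorem 2] bounds from below the probability that the certificate also holds at a new input. The bound is evaluated after training, from the size of a *compression set*: a subset of the data that reproduces the model and its empirical robustness rate.

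This study seeks a simpler proof of that result. Existing proofs of such bounds fall into two groups:

1) *Subset arguments* fix a candidate compression set, test the model trained on it against the remaining points, and sum over all candidates. This is the method of Littlestone and Warmuth [10, 7], used for nonconvex scenario optimization in [5] and for NODEs in [13]. Berger [1] refines it for stable algorithms.
2) *Duality arguments* bound the failure probability by an infinite-dimensional optimization problem [3, 4]. They give sharper bounds and are much longer. Paccagnan and Tirlea [11] recently replaced the duality in [4] by elementary counting.

For the theorem of [13], the simplest earlier proof we know is the argument of [10, 7].

Our key observation is that the compression set need never be identified. Consider the event that the model fails on at most $r$ training points and yet has robustness probability below $t$. This event survives the deletion of any point on which the model succeeds, and the deleted point can then serve as a test point. Its probability $p_m$ at sample size $m$ therefore satisfies

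$$(m-r)\,p_m\le m\,t\,p_{m-1}, \tag{1}$$

and the theorem follows by multiplying these inequalities. Our contributions are:

- A proof of [13, Theorem 2] from (1), with no enumeration of subsets (Theorem 1);
- As a by-product, a short proof of a bound that does not involve the compression size (Theorem 2).

**Contextualization of contributions.** Counting a deleted point in two ways is an old device. It appears in Efron's identity [6], the leave-one-out bound of Vapnik and Chervonenkis [12], and the sampling lemma of Gärtner and Welzl [9]. A relation between consecutive sample sizes also underlies [4]. The closest statement to (1) that we know is a deletion identity of Calafiore [2, Eq. (8)]. We claim neither this device nor the resulting bounds as new. Our contribution is to apply the device to an event for which the recursion closes, so that it carries the whole proof. No result from these works is used.

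Sec. II recalls the setting and Sec. III states the results. Sec. IV compares the proofs and Sec. V concludes. Complete proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $[r,n]=\{r,\dots,n\}$, and $\mathbb 1(\cdot)$ for an indicator. A dataset is a list, with repeated points counted separately. Removing the $i$-th entry of $\mathcal D$ leaves $\mathcal D^{-i}$. As in [13], all events are taken to be measurable.

## II. PRELIMINARIES

### A. Neural ODEs and robustness certificates

A NODE with parameter $\theta\in\Theta$ sends an input $x$ to the final state $z(T,x)$ of $\dot z=f_\theta(z)$. Let $\Xi_\theta(x)$ be the set of final states reached under the allowed perturbations of $x$. Let $h_y$ be the barrier function of class $y$, and $\alpha$ an extended class $\mathcal K_\infty$ function.

For a data point $\xi=(x,y)$, the set $\Theta_\xi$ of [13] consists of the parameters for which $h_y(z(T,x))\ge0$ and

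$$\dot h_y(z)\ge-\alpha(h_y(z)),\qquad |\dot h_y(z)|\le\epsilon,\qquad \forall z\in\Xi_\theta(x).$$

Its empirical counterpart $\hat\Theta_\xi$ imposes these conditions, with margins, on finitely many sampled or adversarial perturbations. The form of the two sets matters below only through Assumptions 1 and 2.

### B. Data and training algorithm

The training set $\mathcal D_n=(\xi_1,\dots,\xi_n)$ is an i.i.d. sample from $(\Omega,\mathcal F,\mathbb P)$. A deterministic algorithm $\mathcal A$ maps datasets of size at most $n$ to parameters, and $\theta_n=\mathcal A(\mathcal D_n)$.

An entry $\xi$ of a dataset $\mathcal D$ *passes* if $\mathcal A(\mathcal D)\in\hat\Theta_\xi$, and *fails* otherwise. We write $k(\mathcal D)$ for the number of failing entries.

## III. THEORETICAL ANALYSIS

### A. Certified robustness bound

**Definition 1** ([13])**.** The robustness probability of $\theta$ is $V(\theta)=\mathbb P(\xi:\theta\in\Theta_\xi)$. Its robustness rate on $S\subseteq\mathcal D_n$ is

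$$\hat V(\theta;S)=\frac1n\sum_{\xi\in\mathcal D_n}\mathbb 1(\theta\in\hat\Theta_\xi)-\frac1n\sum_{\xi\in\mathcal D_n\setminus S}\mathbb 1(\theta\notin\hat\Theta_\xi),$$

and $\hat V(\theta)=\hat V(\theta;\mathcal D_n)$.

We state the two standing assumptions of [13] as properties of a dataset $\mathcal D$.

**Assumption 1.** *Every entry $\xi$ of $\mathcal D$ satisfies $\hat\Theta_\xi\subseteq\Theta_\xi$.*

**Assumption 2.** *Deleting any collection of passing entries from $\mathcal D$ leaves the output of $\mathcal A$ unchanged.*

Call a dataset *regular* if it satisfies both. Deleting a passing entry preserves regularity: the model is unchanged, so any further deletion of passing entries is also such a deletion from the original dataset.

**Main result.** As in [13], let $r_n$ be the size of a subset $S\subseteq\mathcal D_n$, selected by any rule, such that $\mathcal A(S)=\theta_n$ and $\hat V(\theta_n;S)=\hat V(\theta_n)$. By Definition 1, the last equality says that no entry outside $S$ fails. Hence

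$$k(\mathcal D_n)\le r_n, \tag{2}$$

which is all we use about $S$.

**Theorem 1.** *Suppose that $\mathcal D_n$ satisfies Assumptions 1 and 2 almost surely. Let $\kappa:\{0,\dots,n\}\to[0,1]$ satisfy $\kappa(0)=\kappa(n)=1$ and*

$$\sum_{r=1}^{n-1}\binom nr(1-\kappa(r))^{n-r}\le\beta. \tag{3}$$

*Then $\mathbb P^n\big(V(\theta_n)\ge1-\kappa(r_n)\big)\ge1-\beta$. In particular, since $\hat V\le1$,*

$$\mathbb P^n\Big(V(\theta_n)\ge\hat V(\theta_n)-\kappa(r_n)\Big)\ge1-\beta. \tag{4}$$

*Remark 1 (The endpoint $r=n$).* In [13, Theorem 2], $\kappa(n)$ is not prescribed and the sum includes the term $(1-\kappa(n))^0$. If $\kappa(n)<1$, this term forces $\beta\ge1$ and (4) is trivial. If $\kappa(n)=1$, the condition in [13] implies (3), whether $0^0$ is read as $0$ or $1$. Theorem 1 thus covers every case of that result.

*Remark 2 (The endpoint $r=0$).* The proof of Theorem 1 never trains on the empty dataset, so it remains valid if Assumption 2 is restricted to deletions that leave at least one entry. Without that restriction, the same proof applies at $r=0$ and allows $\kappa(0)<1$, provided $(1-\kappa(0))^n$ is added to the sum in (3). This covers the explicit choice [13, Eq. (10)].

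*Remark 3 (Stopping early).* Iterating (1) only down to size $m\in[r,n]$ gives

$$p_n\le\binom nr\binom mr^{-1}t^{\,n-m}.$$

Theorem 1 uses $m=r$. Minimizing over $m$ gives the sharper expression obtained in [1, Theorem 2] for algorithms of bounded compression size.

### B. A bound without the compression size

Since $\binom nr\ge(n/(n-r))^{n-r}$, condition (3) with $\beta<1$ forces $\kappa(r)\ge r/n$. By (2), the margin in (4) therefore does not vanish when a fixed fraction of the training points fail. The deletion argument also gives a margin that does. This result is not needed for Theorem 1.

**Theorem 2.** *Suppose that $\mathcal A$ is also defined on the empty dataset, and that $\mathcal D_n$ satisfies Assumptions 1 and 2 almost surely. Then, for every $\eta\in(0,1)$,*

$$\mathbb P^n\Big(V(\theta_n)\ge\hat V(\theta_n)-\eta\Big)\ge1-e^{-n\eta^2/2}.$$

*Remark 4.* A margin of order $n^{-1/2}$ for stable compression is due to Garatti and Campi [8], who start from the dual bound of [4]. Calafiore [2, Sec. 3.1] obtains the better exponent $2n\eta^2$ for rules with an additional ordering property.

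## IV. COMPARISON WITH EARLIER PROOFS

The proof in [13] partitions $\Omega^n$ by the size of the compression set and then by its indices. It defines a bad event for each index set and transfers both the model and the robustness rate to that subset. It then conditions on the subset, applies a product formula to the other $n-r$ points, integrates, and sums over all subsets. The classical argument [10, 7] can be written without the partition, but it keeps the ingredients in Table I.

TABLE I: Ingredients needed for a fixed $r$.

| | Subset argument | This work |
|---|---|---|
| Events | One per $r$-subset of indices | One per sample size |
| Use of the compression set | Rebuilds the model | Only its size, through (2) |
| Independence | Product formula for $n-r$ points | Definition of $V$ at one point |
| Source of $\binom nr$ | Union bound over subsets | Telescoping product |

Both arguments end with the sum over $r$ in (3). The recursion also gives Remark 3 at no extra cost, whereas [1] adds a reduction to unique compression sets and a symmetry argument to the subset method.

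The comparison has two limits. First, the subset argument at its most compact is also only a paragraph long, so the saving over it lies in the ingredients and not in the length. Second, the subset argument can dispense with Assumption 2, while ours relies on it. That assumption is a hypothesis of [13] and is invoked in the proof given there.

## V. CONCLUSIONS

We have derived the robustness guarantee of [13] from one leave-one-out inequality. Like the original, the result is conditional on Assumptions 1 and 2. It would be useful to extend the recursion to training procedures for which deleting a passing point changes the model slightly.

## APPENDIX

### A. Proof of Theorem 1

Fix $r\in[n-1]$ and let $t=1-\kappa(r)$. For $m\in[r,n]$, define

$$B_m=\{\mathcal D\in\Omega^m\text{ regular}:\ k(\mathcal D)\le r,\ V(\mathcal A(\mathcal D))<t\},\qquad p_m=\mathbb P^m(B_m).$$

Let $m>r$. A dataset $\mathcal D\in B_m$ has at least $m-r$ passing entries. Deleting such an entry $\xi_i$ preserves the model, the failing entries, and regularity, so $\mathcal D^{-i}\in B_{m-1}$. Also, $\mathcal A(\mathcal D^{-i})=\mathcal A(\mathcal D)\in\Theta_{\xi_i}$ by Assumption 1. Therefore

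$$(m-r)\,p_m\overset{(i)}{\le}\sum_{i=1}^m\mathbb P^m\Big(\mathcal D^{-i}\in B_{m-1},\ \mathcal A(\mathcal D^{-i})\in\Theta_{\xi_i}\Big)\overset{(ii)}{\le}m\,t\,p_{m-1}.$$

Here (i) holds because at least $m-r$ of the $m$ events occur on $B_m$. For (ii), $\mathcal D^{-i}$ has law $\mathbb P^{m-1}$ and is independent of $\xi_i$. Given $\mathcal D^{-i}\in B_{m-1}$, the second condition thus has probability $V(\mathcal A(\mathcal D^{-i}))<t$. Since $p_r\le1$,

$$p_n\le\prod_{m=r+1}^n\frac{m\,t}{m-r}=\binom nr(1-\kappa(r))^{n-r}.$$

If $\mathcal D_n$ is regular and $V(\theta_n)<1-\kappa(r_n)$, then $r_n\in[n-1]$, and by (2), $\mathcal D_n$ lies in the set $B_n$ defined with $r=r_n$. Summing over $r$ and using (3) bounds the probability of this event by $\beta$. ∎

### B. Proof of Theorem 2

Let $c=n(1-\eta)$ and write $v(\mathcal D)=V(\mathcal A(\mathcal D))$. For $m\in[0,n]$, define

$$G_m=\{\mathcal D\in\Omega^m\text{ regular}:\ k(\mathcal D)+m\,v(\mathcal D)<c\},\qquad q_m=\mathbb P^m(G_m).$$

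Since $\hat V(\theta_n)=1-k(\mathcal D_n)/n$, we must show that $q_n\le e^{-n\eta^2/2}$.

Fix an integer $m$ with $c<m\le n$. Let $H\subseteq G_{m-1}$ consist of the regular datasets of size $m-1$ with $k+mv<c$. A dataset $\mathcal D\in G_m$ has $m-k(\mathcal D)>0$ passing entries. Deleting any one of them preserves $k$ and $v$ and gives a member of $H$. Hence

$$\mathbb 1(\mathcal D\in G_m)\le\sum_{i=1}^m\frac{\mathbb 1\big(\mathcal D^{-i}\in H,\ \mathcal A(\mathcal D^{-i})\in\Theta_{\xi_i}\big)}{m-k(\mathcal D^{-i})}.$$

Taking expectations as in Appendix A gives

$$q_m\le\int_H\frac{mv}{m-k}\,d\mathbb P^{m-1}\overset{(i)}{\le}\int_H\frac{c-k}{m-k}\,d\mathbb P^{m-1}\overset{(ii)}{\le}\frac cm\,q_{m-1},$$

where (i) is the definition of $H$, and (ii) uses $c<m$ and $H\subseteq G_{m-1}$. Finally, $q_{\lfloor c\rfloor}\le1$, and $\ln(u/c)$ is nonnegative and increasing for $u\ge c$, so

$$q_n\le\prod_{m=\lfloor c\rfloor+1}^n\frac cm\le\exp\Big(-\int_c^n\ln\frac uc\,du\Big)=e^{\,n(\eta+\ln(1-\eta))}\le e^{-n\eta^2/2}.\qquad∎$$
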